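# Convex Summands of Operator Norms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An operator norm on real or complex $m\times n$ matrices, $m,n\ge 2$, induced by arbitrary vector norms, is shown to be indecomposable unless the matrices are real and $2\times 2$: if it is the sum of two convex functions, then each is a multiple of the norm plus an affine function. For real $2\times2$ matrices the conclusion holds when one of the two unit balls is a polygon. It fails when the norm on the domain and the dual of the norm on the range are both $C^2$ away from the origin.

## 1. INTRODUCTION

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $K\subset\mathbb F^n$ and $L\subset\mathbb F^m$ be the unit balls of two norms. Define

$$\|A\|=\max\{\operatorname{Re} w^TAv:\ v\in K,\ w\in L\},\qquad A\in\mathbb F^{m\times n}. \tag{1.1}$$

Every operator norm has this form, with $K$ the unit ball of the domain and $L$ the dual unit ball of the range. Watson [13] showed that its subdifferential is the convex hull of the matrices $wv^T$ for which the maximum is attained.

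For many other norms the subdifferential can be assembled from simpler pieces, because the norm is a sum. This is so for $\sum|A_{ij}|$, and the Frobenius norm is an average of absolute values of linear functionals. The question considered here is whether an operator norm can ever be split in such a way. Write $\langle G,A\rangle=\operatorname{Re}\operatorname{trace}(G^TA)$. A norm is called *indecomposable* if, whenever it equals $f+g$ with $f$ and $g$ finite convex functions,

$$f(A)=\lambda\|A\|+\langle C,A\rangle+f(0) \tag{1.2}$$

for some $\lambda\in[0,1]$ and some matrix $C$. Such a norm spans an extreme ray of the cone of seminorms. For (1.1) the property says that the dual unit ball $\operatorname{conv}\{wv^T:v\in K,\ w\in L\}$, which is the projective tensor product of the two bodies [4], has no Minkowski summands other than points and homothetic copies of itself.

When $m=1$, any vector norm can occur in (1.1), so it is assumed throughout that $m,n\ge2$. The main result, Theorem 4, is that **(1.1) is then indecomposable for all $K$ and $L$, provided that the matrices are not real $2\times2$**. No smoothness, strict convexity or polyhedrality is needed, and the vector norms may themselves be decomposable.

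A typical convex body in three or more dimensions is indecomposable (see Schneider [11, Chapter 3]), but criteria for particular bodies have mainly concerned polytopes. Those of Shephard [12] and McMullen [7] use edges and triangular faces, and cover for instance the norm $\max|A_{ij}|$. Recently Higashitani, Padrol and Sanyal [5] settled the case of 0/1-polytopes. Extreme norms have also been studied inside restricted classes, where the summands must belong to the same class: see Fang, Hadwin, Nordgren and Shen [3] for unitarily invariant norms, and Komuro, Saito and Mitani [6] for absolute norms on $\mathbb R^2$. I have found no earlier treatment of general operator norms.

As in the theory of polytopes, the proof follows the point of a summand that corresponds to each extreme point. The conditions along edges are replaced by a differential equation on the unit sphere of a vector norm, which is studied in Section 2. The main theorem is proved in Section 3. Section 4 shows that the real $2\times2$ case is a true exception; that case is not classified completely. Standard facts about subgradients and Lipschitz functions are taken from [9] and [2].

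## 2. VECTOR NORMS

Let $\|\cdot\|_K$ be the norm with unit ball $K$, let $h_K(a)=\max_{x\in K}|a^Tx|$ be its dual, and let $|\cdot|$ be the Euclidean norm. A vector $a$ is a *normal* at $v\in\partial K$ if $a^Tv=h_K(a)=1$. The *face* of $a$ is then $\{x\in K:a^Tx=1\}$. Derivatives are real-linear maps unless otherwise stated.

Boundary points and normals will be parametrized together, by a device that goes back to Minty [8]. Let $\Omega=\mathbb F^n\setminus K$, a connected open set, and let $\pi(z)$ be the Euclidean nearest point of $K$ to $z$. Then $\pi(\Omega)=\partial K$, and both $\pi$ and $\nu(z)=z-\pi(z)$ are 1-Lipschitz. For $z\in\Omega$ the vector $a(z)=\overline{\nu(z)}/h_K(\overline{\nu(z)})$ is a normal at $\pi(z)$. For $z,z'\in\Omega$,

$$\operatorname{Re}\nu(z)^*(\pi(z)-\pi(z'))\le\operatorname{Re}(\nu(z)-\nu(z'))^*(\pi(z)-\pi(z'))\le|z-z'|^2 .$$

Therefore, locally uniformly in $z$,

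$$0\le1-\operatorname{Re}a(z)^T\pi(z')=O(|z-z'|^2). \tag{2.1}$$

Let $\mathcal S(K)$ be the set of continuous maps $\psi:\partial K\to\mathbb F^n$ such that $\psi$ is constant on each face, $\psi\circ\pi$ is locally Lipschitz on $\Omega$, and

$$\operatorname{range}D(\psi\circ\pi)(z)\subset\mathbb F\,\pi(z) \tag{2.2}$$

for almost every $z\in\Omega$. This is a vector space over $\mathbb F$. Finally put

$$M(a,r)=\max_{x\in K}\left(|a^Tx|^2+|r^Tx|^2\right)^{1/2}.$$

**THEOREM 1.** *Let $\psi:\partial K\to\mathbb F^n$ satisfy*

$$\operatorname{Re}r^T(\psi(v')-\psi(v))\le2M(a,r)-\operatorname{Re}a^T(v+v') \tag{2.3}$$

*for all $v,v'\in\partial K$ and $a,r\in\mathbb F^n$. Then $\psi\in\mathcal S(K)$.*

*Proof.* Let $a$ be a normal at $v$, and let $h_K(r)=1$. Then $M(a,\tau r)\le1+\tau^2/2$, so that

$$\tau\operatorname{Re}r^T(\psi(v')-\psi(v))\le\tau^2+1-\operatorname{Re}a^Tv'.$$

Optimizing over $r$ and $\tau$ gives

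$$\|\psi(v')-\psi(v)\|_K^2\le4(1-\operatorname{Re}a^Tv').$$

Thus $\psi$ is continuous and constant on faces, and by (2.1) $\psi\circ\pi$ is locally Lipschitz. It remains to prove (2.2).

A sharper estimate holds at extreme points. Let $v$ be extreme, with normal $a$, and let $r^Tv=0$. Suppose that $v_j\to v$ in $\partial K$, that $t_j\to0+$, and that $1-\operatorname{Re}a^Tv_j\le\gamma t_j^2$ for a constant $\gamma$. The claim is that

$$r^T(\psi(v_j)-\psi(v))=o(t_j). \tag{2.4}$$

Let $\varepsilon>0$. Because $v$ is extreme, the compact convex set $\operatorname{conv}\{(x,|r^Tx|^2):x\in K\}$ meets $\{v\}\times\mathbb R$ only in $(v,0)$. Separating it strictly from $(v,\varepsilon)$ gives a vector $c$ with

$$|r^Tx|^2\le\varepsilon+\operatorname{Re}c^T(v-x)\qquad\text{for all }x\in K .$$

Put $a_\tau=a+\tau^2c$. The maximum defining $M(a_\tau,\tau r)$ is attained at some $x$ with $a_\tau^Tx\ge0$. Since this maximum tends to 1 as $\tau\to0$, we have $a_\tau^Tx\ge\frac12$ for small $\tau$, and hence

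$$M(a_\tau,\tau r)\le a_\tau^Tx+\tau^2|r^Tx|^2\le1+\tau^2(\varepsilon+\operatorname{Re}c^Tv)=\operatorname{Re}a_\tau^Tv+\varepsilon\tau^2 .$$

By (2.3),

$$\tau\operatorname{Re}r^T(\psi(v_j)-\psi(v))\le2\varepsilon\tau^2+\gamma t_j^2+\tau^2\operatorname{Re}c^T(v-v_j).$$

The choice $\tau=t_j/\sqrt\varepsilon$ shows that

$$\limsup_j\ t_j^{-1}\operatorname{Re}r^T(\psi(v_j)-\psi(v))\le(2+\gamma)\sqrt\varepsilon .$$

As $\varepsilon$ is arbitrary and $r$ may be multiplied by any scalar of modulus one, (2.4) follows.

Now let $E$ be the set of $z\in\Omega$ at which $\psi\circ\pi$ is differentiable but (2.2) fails. By Rademacher's theorem it is enough to show that $E$ is null. For $z\in E$, write $\pi(z)$ as a convex combination of extreme points with positive weights. These points lie in the face of $a(z)$. At least one of them, say $u(z)$, with weight $\theta(z)$, satisfies

$$\operatorname{range}D(\psi\circ\pi)(z)\not\subset\mathbb F\,u(z). \tag{2.5}$$

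Otherwise, the range being nonzero, all these points and $\pi(z)$ would span the same line, and (2.2) would hold.

For a positive integer $l$ and a member $U$ of a countable base of open sets, put

$$E_{l,U}=\{z\in E:\theta(z)>1/l,\ u(z)\in U\}.$$

Outside a single null set, every point of the closure of each $E_{l,U}$ is a Lebesgue density point of that closure. Suppose that some $z\in E$ lies outside this null set, and fix $l>1/\theta(z)$ and $\xi\in\mathbb F^n$. For each $U$ containing $u(z)$, the distance from $z+t\xi$ to $E_{l,U}$ is $o(t)$. So there are $t_j\to0+$ and $z_j\in E$ with

$$z_j=z+t_j\xi+o(t_j),\qquad\theta(z_j)>1/l,\qquad u(z_j)\to u(z).$$

The affine function $1-\operatorname{Re}a(z)^Tx$ is nonnegative on $K$, so (2.1) gives

$$1-\operatorname{Re}a(z)^Tu(z_j)\le l\,[1-\operatorname{Re}a(z)^T\pi(z_j)]=O(t_j^2).$$

Also $\psi\circ u=\psi\circ\pi$ on $E$, since $\psi$ is constant on faces. By (2.4), $r^TD(\psi\circ\pi)(z)\xi=0$ whenever $r^Tu(z)=0$. Since $\xi$ was arbitrary, this contradicts (2.5). ■

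**THEOREM 2.** *Let $\psi\in\mathcal S(K)$.*

(i) *If $\psi(v)\in\mathbb Fv$ for every extreme point $v$, then $\psi=0$.*

(ii) *If $\mathbb F=\mathbb C$, or $n\ge3$, or $K$ is a polygon in $\mathbb R^2$, then $\psi$ is constant.*

*Proof.* Extend $\psi$ to $\mathbb F^n\setminus\{0\}$ by $\psi(tv)=\psi(v)$ for $t>0$. Write $x\wedge y=xy^T-yx^T$, and let $\omega(x)=x\wedge\psi(x)$. It will first be shown that $\omega$ is differentiable at every $x\ne0$, with

$$D\omega(x)\xi=\xi\wedge\psi(x). \tag{2.6}$$

Fix $v\in\partial K$, and put $\Theta(z)=\pi(z)\wedge[\psi(\pi(z))-\psi(v)]$. This is continuous on $\overline\Omega$ and locally Lipschitz on $\Omega$. By (2.2), almost everywhere in $\Omega$,

$$D\Theta(z)\xi=(D\pi(z)\xi)\wedge[\psi(\pi(z))-\psi(v)].$$

The essential supremum of $|D\Theta|$ over the part of $\Omega$ within distance $\eta$ of $v$ therefore tends to zero with $\eta$.

Let $v'\in\partial K$, with $0<\varepsilon=\|v'-v\|_K<1$. The polygonal path through $v$, $(1+\varepsilon)v$, $(1+\varepsilon)v'$, $v'$ has length $O(\varepsilon)$. It lies in $\Omega$ apart from its ends, because $(1+\varepsilon)(1-\varepsilon/2)>1$. Hence

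$$v'\wedge(\psi(v')-\psi(v))=\Theta(v')-\Theta(v)=o(\varepsilon).$$

Since $x\mapsto x/\|x\|_K$ is locally Lipschitz, it follows that $x'\wedge(\psi(x')-\psi(x))=o(|x'-x|)$ as $x'\to x\ne0$. Now (2.6) follows from

$$\omega(x')-\omega(x)=(x'-x)\wedge\psi(x)+x'\wedge(\psi(x')-\psi(x)).$$

In coordinates, (2.6) says that for $i\ne j$,

$$\frac{\partial\omega_{ij}}{\partial x_i}=\psi_j,\qquad\frac{\partial\omega_{ij}}{\partial x_l}=0\quad(l\ne i,j). \tag{2.7}$$

Consider (i). A boundary point which is not extreme lies in a face with two distinct extreme points $u$ and $u'$. These are linearly independent, and the value of $\psi$ on the face belongs to $\mathbb Fu\cap\mathbb Fu'=\{0\}$. Thus $\omega$ vanishes everywhere, and so does $\psi$ by (2.7).

For (ii), suppose first that $\mathbb F=\mathbb C$. The derivative (2.6) is complex-linear, so $\omega$ is holomorphic, and by (2.7) so is $\psi$. Being bounded, $\psi$ is constant on every complex affine line that misses the origin. It therefore takes equal values at any two linearly independent vectors, and so is constant.

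Next let $\mathbb F=\mathbb R$ and $n\ge3$. Given $j$, choose $i$ and $l$ so that $i,j,l$ are distinct, and let $e_l$ be the $l$th coordinate vector. For $x\notin\mathbb Re_l$, (2.7) gives $\omega_{ij}(x+te_l)=\omega_{ij}(x)$ for all $t$. Differentiating with respect to $x_i$ gives $\psi_j(x+te_l)=\psi_j(x)$. Letting $t\to\infty$ shows that $\psi_j(x)=\psi_j(e_l)$, and by continuity $\psi_j$ is constant.

Finally, on a polygon $\psi$ is constant on each edge, and consecutive edges meet. ■

One more fact about vector norms is needed. Subgradients on $\mathbb F^n$ refer to the pairing $\operatorname{Re}a^Tx$.

**THEOREM 3.** *Let $H:\mathbb F^n\to\mathbb R$ be convex and positively homogeneous. Suppose that, at every $a$ with $h_K(a)=1$, it has a subgradient $\lambda v$ with $\lambda\in\mathbb F$ and $v$ in the face of $a$. Then $H$ is a constant multiple of $h_K$.*

*Proof.* The function $\rho=H/h_K$ is locally Lipschitz on $\mathbb F^n\setminus\{0\}$ and constant on rays. At almost every $a$, both $H$ and $h_K$ are differentiable, with gradients $\lambda v$ and $v$. There $D\rho(a)$ vanishes on $T_a=\{c:c^Tv=0\}$, and $\mathbb F^n=T_a\oplus\mathbb Fa$. In the real case it follows that $D\rho=0$ almost everywhere, so $\rho$ is constant.

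In the complex case, for each integer $l$ put

$$\rho_l(a)=\frac1{2\pi}\int_0^{2\pi}\rho(e^{i\theta}a)e^{-il\theta}\,d\theta .$$

The complex hyperplane $T_a$ is unchanged when $a$ is multiplied by $e^{i\theta}$. By Fubini's theorem and dominated convergence, $D\rho_l(a)$ therefore vanishes on $T_a$ for almost every $a$. Also $\rho_l(\zeta a)=(\zeta/|\zeta|)^l\rho_l(a)$ for $\zeta\ne0$. So the locally Lipschitz function $|\rho_l|^2$ has zero derivative almost everywhere, and is constant.

If this constant were nonzero for some $l\ne0$, then $\rho_l$ would map the loop $\theta\mapsto e^{i\theta}a$ to a loop of winding number $l$ in $\mathbb C\setminus\{0\}$. This is impossible, because $\mathbb C^n\setminus\{0\}$ is simply connected. Hence $\rho=\rho_0$ is a continuous real function of constant modulus, and is constant. ■

## 3. OPERATOR NORMS

Call $w\in\partial L$ *round* if it has a normal $b$ such that, for every sufficiently small $k$ with $k^Tw=0$,

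$$|b^Ty|^2+|k^Ty|^2\le1\qquad\text{for all }y\in L. \tag{3.1}$$

A point $w$ which maximizes an inner product norm over $L$ is round. Indeed, if the inner product is scaled so that $(w,w)=1$, and $b^Ty=(y,w)$, then (3.1) is Bessel's inequality.

Apply this to the norm $(|b_0^Ty|^2+\varepsilon|y|^2)^{1/2}$ and let $\varepsilon\to0$. This gives round points at which $\operatorname{Re}b_0^Tw$ is arbitrarily close to $h_L(b_0)$, for any $b_0$. So $L$ is the convex hull of the closure of its round points. In particular the round points span $\mathbb F^m$, and every extreme point is a limit of round points. The same applies to $K$.

**THEOREM 4.** *Let $m,n\ge2$. If $\mathbb F=\mathbb R$ and $m=n=2$, assume in addition that $K$ or $L$ is a polygon. Then the norm* (1.1) *is indecomposable.*

*Proof.* Transposition interchanges $K$ and $L$. By Theorem 2(ii), it may therefore be assumed that every member of $\mathcal S(K)$ is constant.

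Let $\|\cdot\|=f+g$ with $f$ and $g$ convex, and subtract constants so that $f(0)=g(0)=0$. On each ray from the origin $f$ is both convex and concave. So $f$ and $g$ are positively homogeneous, and are the support functions of the compact sets $\partial f(0)$ and $\partial g(0)$. The sum of these sets is the dual unit ball.

For $v\in\partial K$ and $w\in\partial L$, call $G$ a *share* of $wv^T$ if $G\in\partial f(0)$ and $wv^T-G\in\partial g(0)$. Shares exist, and a limit of shares is a share of the limit. For any share $G$ and any matrix $B$,

$$0\le f(B)-\langle G,B\rangle\le\|B\|-\operatorname{Re}w^TBv, \tag{3.2}$$

because the last two expressions differ by $g(B)-\langle wv^T-G,B\rangle\ge0$. Fix a share $G(v,w)$ for each pair $(v,w)$.

*Step 1: variation of one factor.* Let $w$ be round, with $b$ and $k$ as in (3.1). By the Cauchy–Schwarz inequality,

$$\|ba^T+kr^T\|\le M(a,r)\qquad\text{for all }a,r\in\mathbb F^n .$$

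Write $G=G(v,w)$ and $G'=G(v',w)$. Two applications of (3.2) to each of the matrices $ba^T+kr^T$ and $ba^T$ give

$$\langle G'-G,\ ba^T+kr^T\rangle\le M(a,r)-\operatorname{Re}a^Tv,$$

$$\langle G-G',\ ba^T\rangle\le h_K(a)-\operatorname{Re}a^Tv'.$$

Adding these, and using $h_K(a)\le M(a,r)$, shows that $\psi(v)=G(v,w)^Tk$ satisfies (2.3). By Theorem 1, $\psi\in\mathcal S(K)$, so $\psi$ is constant. The smallness of $k$ is removed by scaling. Thus:

(a) If $w$ is round and $k^Tw=0$, then $k^TG(v,w)$ does not depend on $v$.

The same use of Theorem 1, with the factors interchanged, gives:

(b) If $v$ is round and $r^Tv=0$, then $w\mapsto G(v,w)r$ belongs to $\mathcal S(L)$.

*Step 2: the form of the shares.* Let $v_1,\dots,v_s$ be round, and let $r_i^Tv_i=0$ and $\sum r_i=0$. By (b), the map

$$\chi(w)=\sum_iG(v_i,w)r_i$$

belongs to $\mathcal S(L)$. If $w$ is round and $k^Tw=0$, then (a) gives $k^T\chi(w)=k^TG(v_1,w)\sum r_i=0$. So $\chi(w)\in\mathbb Fw$ at round points, and by continuity at all extreme points. By Theorem 2(i), $\chi=0$.

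The hyperplanes $\{r:r^Tv=0\}$, with $v$ round, span $\mathbb F^n$. The vanishing of every such $\chi$ therefore means that for each $w\in\partial L$ there is a unique matrix $C(w)$ with

$$C(w)r=G(v,w)r\qquad\text{whenever }v\text{ is round and }r^Tv=0 .$$

By (b), $C(\cdot)r\in\mathcal S(L)$ for every $r\in\mathbb F^n$. In particular $C$ is continuous and constant on faces.

Let $v$ and $w$ both be round, and let $k^Tw=0$. By (a), the row vectors $k^TG(v,w)$ and $k^TC(w)$ agree on all of these hyperplanes, so they are equal. Thus $G(v,w)-C(w)$ is annihilated on the left by every $k^T$ with $k^Tw=0$, and on the right by every $r$ with $r^Tv=0$. It is therefore a multiple of $wv^T$. Passing to limits shows that, for all extreme points $v$ and $w$, the matrix $wv^T$ has a share of the form

$$C(w)+\lambda(v,w)\,wv^T,\qquad\lambda(v,w)\in\mathbb F. \tag{3.3}$$

*Step 3: independence of $v$.* Let $w$ be extreme, let $b$ be any normal at $w$, and put

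$$H(a)=f(ba^T)-\operatorname{Re}b^TC(w)a .$$

By (3.2) and (3.3), for every extreme point $v$,

$$H(a)\ge\operatorname{Re}[\lambda(v,w)\,a^Tv]\qquad\text{for all }a,$$

with equality if $a$ is a normal at $v$. Every face contains an extreme point, so Theorem 3 applies, and $H=\mu h_K$ for a real constant $\mu$. The equality gives $\operatorname{Re}\lambda(v,w)=\mu$, and the inequality gives $|\lambda(v,w)|\le\mu$. Hence $\lambda(v,w)=\mu$ for every extreme $v$. Denote this value by $\lambda(w)$. Then

$$f(ba^T)=\operatorname{Re}b^TC(w)a+\lambda(w)h_K(a). \tag{3.4}$$

Also $0\le\lambda(w)\le1$, the upper bound coming from $f(B)+f(-B)\le2\|B\|$.

*Step 4: independence of $w$.* Let $w$ and $w'$ be extreme, let $b$ be a normal at $w$, and put $\delta=1-\operatorname{Re}b^Tw'$. Let $h_K(a)=1$, and let $v$ be an extreme point in the face of $a$. Apply (3.2) to $B=ba^T$ and the share (3.3) of $w'v^T$. With (3.4), this gives

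$$0\le\operatorname{Re}b^T[C(w)-C(w')]a+\lambda(w)-\lambda(w')+\lambda(w')\delta\le\delta .$$

The same holds with $-a$ in place of $a$, and so

$$|\lambda(w)-\lambda(w')|\le\delta,\qquad\left\|[C(w)-C(w')]^Tb\right\|_K\le\delta. \tag{3.5}$$

In particular $\lambda$ takes a single value on the extreme points of any face. Two faces which meet have a common extreme point, so $\lambda$ extends to a function on $\partial L$ which is constant on faces. Then (3.5) holds for all $w,w'\in\partial L$ and every normal $b$ at $w$. To see this, replace $w$ by an extreme point of the face of $b$, write $w'$ as a convex combination of extreme points of a face, and note that $\delta$ is affine in $w'$.

Now let $\pi$ be the nearest point map of $L$, and let $b(z)$ be the associated normal. By (2.1) and (3.5), $\lambda\circ\pi$ has zero derivative everywhere outside $L$, so $\lambda$ is constant. For fixed $r$, the same two estimates show that $b(z)^T$ annihilates the derivative of $z\mapsto C(\pi(z))r$ wherever this exists. By (2.2), the range of that derivative lies in $\mathbb F\pi(z)$ almost everywhere, while $b(z)^T\pi(z)=1$. The derivative therefore vanishes almost everywhere, and $C$ is constant.

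Finally, for any $A$ the maximum in (1.1) is attained at extreme points $v$ and $w$. For these, (3.2) and (3.3) give

$$f(A)=\langle C+\lambda wv^T,A\rangle=\langle C,A\rangle+\lambda\|A\|,$$

which is (1.2). ■

**EXAMPLE 1.** Let $m,n\ge2$, and exclude real $2\times2$ matrices. For all $1\le p,q\le\infty$, the norm induced by the $l_p$ and $l_q$ norms is indecomposable. For instance, the real $l_\infty\to l_1$ norm is

$$\max\{w^TAv:\ v_j=\pm1,\ w_i=\pm1\},$$

and it is indecomposable although both $K$ and $L$ are cubes, which are sums of segments. At the other extreme, the theorem covers Euclidean balls, which have no edges at all.

**EXAMPLE 2.** Averages are excluded as well as finite sums. Under the hypotheses of Theorem 4, suppose that

$$\|A\|=\int f_t(A)\,d\mu(t)\qquad\text{for all }A,$$

where $\mu$ is a positive measure, each $f_t$ is finite and convex, and $t\mapsto f_t(A)$ is integrable. Then almost every $f_t$ is a multiple of the norm plus an affine function.

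Indeed, let $V$ be the finite-dimensional space of such functions. Choose matrices $A_i$ and functions $c_i\in V$ so that $u(A)=\sum c_i(A)u(A_i)$ for all $u\in V$. By Theorem 4, $\int_Sf_t\,d\mu\in V$ for every measurable $S$. Hence, for each $A$, the identity $f_t(A)=\sum c_i(A)f_t(A_i)$ holds for almost every $t$. A countable dense set of matrices and continuity complete the argument. So an operator norm of this kind has no unbiased random estimator which is convex in the matrix, apart from the trivial ones.

**EXAMPLE 3.** Let $X_1,\dots,X_d$, $d\ge2$, be normed spaces over $\mathbb F$, each of dimension at least two and possibly infinite. Exclude only the case of two real planes. Then the injective norm on the algebraic tensor product $X_1\otimes\cdots\otimes X_d$ is indecomposable, in the sense that every convex summand is a multiple of it plus an affine function.

To see this, recall that the injective norm is associative and respects subspaces [10]. For finite-dimensional $E\subset X_1$ and $F\subset X_2\otimes\cdots\otimes X_d$, it therefore restricts on $E\otimes F$ to the norm of operators from $E^*$ to $F$. Theorem 4 applies to all sufficiently large $E$ and $F$. The representations (1.2) so obtained are unique, and hence consistent.

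This covers the spectral norm of tensors of order at least three with all sides at least two, including real $2\times2\times2$ tensors. It also covers the operator norm on the finite rank operators between infinite-dimensional normed spaces. The statement does not extend to every larger space of operators. By Daugavet's theorem [1], $\|tI+T\|=|t|+\|T\|$ for finite rank $T$ on $C[0,1]$, and this is a nontrivial splitting.

## 4. REAL $2\times2$ MATRICES

Let $\mathbb F=\mathbb R$ and $m=n=2$, and let $J$ be the rotation through $\pi/2$. Call $K$ *quadratically smooth* if there is $\kappa>0$ such that

$$\|v+\tau Ja\|_K\le1+\kappa\tau^2 \tag{4.1}$$

for all $\tau\in\mathbb R$, all $v\in\partial K$, and all normals $a$ at $v$. By Taylor's theorem, this holds whenever $\|\cdot\|_K$ is $C^2$ away from the origin.

**THEOREM 5.** *Let $K$ and $L$ be quadratically smooth. Then for all sufficiently small $|\varepsilon|$,*

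$$N_\varepsilon(A)=\|A\|+\varepsilon\,\frac{\det A}{\|A\|},\qquad N_\varepsilon(0)=0,$$

*is a norm on $\mathbb R^{2\times2}$. Consequently $\|\cdot\|=\frac12N_\varepsilon+\frac12N_{-\varepsilon}$ is decomposable.*

*Proof.* Let $\|A\|=1$, and let $a$ and $b$ be normals at $v\in\partial K$ and $w\in\partial L$. Put

$$\begin{pmatrix}s&\alpha\\ \beta&t\end{pmatrix}=[\,w,\ Jb\,]^TA\,[\,v,\ Ja\,].$$

Both outer factors have determinant one, so $\det A=st-\alpha\beta$. Take $\kappa$ large enough for both balls. By (4.1), $s+\tau\alpha\le1+\kappa\tau^2$ for all $\tau$, whence $\alpha^2\le4\kappa(1-s)$. Likewise $\beta^2\le4\kappa(1-s)$. By compactness, $|t|\le\gamma$ for a constant $\gamma$ depending only on $K$ and $L$. Therefore

$$|t-\det A|=|t(1-s)+\alpha\beta|\le(\gamma+4\kappa)(1-s).$$

If $|\varepsilon|\le1/(\gamma+4\kappa)$, it follows that $s+\varepsilon t\le1+\varepsilon\det A$, with equality when $s=1$. By homogeneity, for every $A$,

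$$N_\varepsilon(A)=\max\left\{w^TAv+\varepsilon\,(Jb)^TAJa\right\},$$

the maximum being over all such $v,w,a,b$. So $N_\varepsilon$ is convex. It is also even and positively homogeneous, and it is positive away from zero when $|\varepsilon|$ is small.

For $\varepsilon\ne0$, the ratio $N_\varepsilon(A)/\|A\|$ equals 1 at nonzero singular matrices and nowhere else. Since $N_\varepsilon$ is even, it is not of the form (1.2). ■

**EXAMPLE 4.** For the spectral norm, $\det A/\|A\|$ is the smaller singular value with the sign of the determinant. Theorem 5 then reflects the familiar formula

$$\left\|\begin{pmatrix}a&b\\c&d\end{pmatrix}\right\|=\tfrac12\sqrt{(a+d)^2+(b-c)^2}+\tfrac12\sqrt{(a-d)^2+(b+c)^2}.$$

More generally, the real $2\times2$ norm induced by the $l_p$ norm on the domain and the $l_q$ norm on the range is decomposable when $2\le p<\infty$ and $1<q\le2$. By Theorem 4 it is indecomposable when $p$ or $q$ is $1$ or $\infty$. The other exponents are not settled here, and neither are the other pairs of planar balls which fall outside both theorems.
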